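\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{expl}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mle}{\hat{\eta}}

\title{A four-point proof of the variance lower bound\\ for self-normalized log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-linear model is self-normalized when its log-normalizer is so nearly constant that it need not be computed. Andreas, Rabinovich, Klein and Jordan showed that this is not always achievable: some conditional distributions on the Boolean hypercube have high log-normalizer variance under every parameterization. We give a short proof of their theorem, with its stated constants, for all dimensions, numbers of classes and parameter scales. The proof evaluates the log-normalizer at four inputs and applies the Cauchy--Schwarz inequality once. It also yields a stronger bound, which does not decay with the dimension and whose leading term is within a factor of four of optimal. We include a condensed proof of the same authors' bound on the likelihood gap.
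\end{abstract}

\section{Introduction}

A log-linear model assigns to an output $y$, given an input $x$, the probability
\[
p_\eta(y\mid x)=e^{\eta^\top T(x,y)-A(x,\eta)},
\qquad
A(x,\eta)=\log\sum_{y}e^{\eta^\top T(x,y)} .
\]
When there are many outputs, most of the cost of evaluating this probability lies in the log-normalizer $A$. Self-normalized training \cite{Devlin,Vaswani} looks for parameters at which $A$ barely depends on $x$, so that a constant can stand in for it at prediction time.

Andreas, Rabinovich, Klein and Jordan \cite{ARKJ} proved two theorems about this technique. One bounds the likelihood that it sacrifices, by a brief convexity argument. The other is the main technical result of their paper, and is our subject. It exhibits a conditional distribution for which \emph{no} parameterization makes $A$ nearly constant.

Their proof of the latter passes through five lemmas and a corollary. It classifies equivalent parameters, writes the optimal variance as the residual of a projection, approximates $A$ by a maximum under a margin condition, and transfers variance bounds across that approximation. It then bounds a least-squares problem on the hypercube by pairing complementary vertices and counting those far from the middle layer.

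We replace this argument by two steps:
\begin{itemize}
\item the covariance of $A$ with the parity of two input bits is the same in every parameterization, and its square is a lower bound on the variance;
\item for a model with four nonzero weights, this covariance is a signed average of four explicit numbers, and is large.
\end{itemize}
Section~\ref{sec:prelim} describes the first step and Section~\ref{sec:results} the second. The whole proof is in Appendix~\ref{app:lower}, and uses no result from \cite{ARKJ}.

\section{Problem background}

Devlin et al.\ \cite{Devlin} train a language model with a penalty on $A(x,\eta)^2$. Part of this penalty can be removed for free. Adding the same vector to the weights of every class leaves all predictions unchanged, while adding a linear function of $x$ to $A$. A lower bound on the variance must therefore survive every such change. This observation, and the resulting view of the optimal variance as a squared distance from affine functions, are due to \cite{ARKJ}.

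\subsection*{Related work}

The closest earlier work is \cite{ARKJ} itself, whose results we cite by their numbers in the arXiv version. We know of no other proof of its variance theorem. That paper also gives a qualitative example of failed normalization on three vertices of a square, though it does not use the example in its lower bound. Andreas and Klein \cite{AK} had earlier described input distributions that admit self-normalization. Later analyses concern noise-contrastive estimation. Goldberger and Melamud \cite{GM} show that scores close to the true log-probabilities are nearly normalized. Ma and Collins \cite{MC} show that the binary form of the method is consistent for self-normalized models and can be inconsistent otherwise.

Our tools are classical. The signed sum we use is the interaction contrast of a $2\times2$ factorial design, or, up to scale, a degree-two Fourier coefficient on the hypercube \cite{OD}. Parity is a familiar obstruction for linear models \cite{MP}. What we contribute is the use of this contrast here, together with a hard example for which it suffices.

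\section{Equivalent models and interactions}
\label{sec:prelim}

Fix $d\ge2$ and $K\ge2$, and let $X$ be uniform on $\{0,1\}^d$.\footnote{Both restrictions are implicit in \cite{ARKJ}: the bound is undefined for $d=1$, and the construction there uses two classes.} A parameter $\eta\in\R^{Kd}$ consists of one vector $\eta_k\in\R^d$ per class, and
\[
p_\eta(k\mid x)=e^{\eta_k^\top x-A(x,\eta)},
\qquad
A(x,\eta)=\log\sum_{k=1}^K e^{\eta_k^\top x}.
\]
All norms are Euclidean.

\begin{defn}[\bf Optimal variance \cite{ARKJ}]
Write $\eta'\sim\eta$ if $p_{\eta'}(\cdot\mid x)=p_\eta(\cdot\mid x)$ for all $x\in\{0,1\}^d$, and set
\[
V^*(\eta)=\inf_{\eta'\sim\eta}\Var A(X,\eta').
\]
\end{defn}

We will only need models that read the first two bits of the input.

\begin{defn}[\bf Interaction]
Call $\eta$ a \emph{two-bit parameter} if $\eta_{kj}=0$ whenever $j>2$. In this case let $A_{ab}$ be the value of $A(x,\eta)$ when $(x_1,x_2)=(a,b)$. The \emph{interaction} of $\eta$ is
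\[
D=A_{10}+A_{01}-A_{00}-A_{11}.
\]
\end{defn}

Linear functions cancel in this sum, so reparameterization cannot remove an interaction.

\begin{lem}\label{lem:four}
Every two-bit parameter satisfies $V^*(\eta)\ge D^2/16$.
\end{lem}

(The proof is in Appendix~\ref{app:lower}.)

\begin{expl}
For $\alpha>0$, take $\eta_1=-\eta_2=\alpha(1,-1,0,\dots,0)$ and $\eta_k=0$ for $k>2$. Then $\|\eta\|=2\alpha$, $A_{00}=A_{11}=\log K$ and $A_{10}=A_{01}\ge\alpha$. Hence
\begin{equation}\label{eq:sym}
V^*(\eta)\ge\frac{(\|\eta\|-2\log K)^2}{16}
\qquad\text{whenever }\|\eta\|\ge2\log K.
\end{equation}
\end{expl}

This already gives quadratic growth, independently of $d$. To recover the exact error term of \cite{ARKJ} for all $d$ and $K$, we use slightly different weights.

\section{Normalizer variance and model accuracy}
\label{sec:results}

\begin{thm}\label{thm:lower}
Let
\[
\eta^0_1=(2,-1,0,\dots,0),\qquad
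\eta^0_2=(-1,2,0,\dots,0),\qquad
\eta^0_k=0\quad(k>2).
\]
For every $\alpha>0$, the parameter $\eta=\alpha\eta^0$ satisfies
\begin{align}
V^*(\eta)
&\ge\frac{\|\eta\|^2}{64}-\frac K8\,e^{-3\|\eta\|/8}\,\|\eta\|
\label{eq:new}\\
&\ge\frac{\|\eta\|^2}{32d(d-1)}
-4K\exp\left(-\frac{\sqrt{1-1/d}\;\|\eta\|}{2(d-1)}\right)\|\eta\|.
\label{eq:old}
\end{align}
\end{thm}

(The proof is in Appendix~\ref{app:lower}.)

The existence of an $\eta^0$ satisfying \eqref{eq:old} is Theorem~4 of \cite{ARKJ}.\footnote{We obtain the constant in the statement of that theorem. The last display of its proof in the arXiv version has $64d(d-1)$ in place of $32d(d-1)$.} The example is easy to read. If exactly one of the two bits is on, one class has score $2\alpha$. If both are on, the best score is only $\alpha$, and if neither is on it is $0$. No affine function of the input can follow this pattern.

The next result shows that little is lost by looking at only two bits. It plays no part in the proof of Theorem~\ref{thm:lower}.

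\begin{prop}\label{prop:upper}
Every $\eta\in\R^{Kd}$ satisfies $V^*(\eta)\le\|\eta\|^2/16$.
\end{prop}

(The proof is in Appendix~\ref{app:upper}.) By \eqref{eq:sym}, the constant $1/16$ is best possible for each $d$ and $K$.

We turn finally to the likelihood theorem, which concerns general log-linear models. Here the outputs carry a finite base measure $\mu$, the features satisfy $\|T(x,y)\|\le R$, the parameters range over the ball $\|\theta\|\le B$, and
\[
A(x,\theta)=\log\int e^{\theta^\top T(x,y)}\,d\mu(y).
\]
In \cite{ARKJ}, log-normalizers are measured from the logarithm of the total mass of $\mu$. Equivalently, we rescale $\mu$ to a probability measure, denoted $\mathrm{Unif}$. For a sample $(x_i,y_i)_{i\le n}$, put
\[
L_n(\theta)=\frac1n\sum_i\log p_\theta(y_i\mid x_i),
\qquad
V(\theta)=\frac1n\sum_i A(x_i,\theta)^2 .
\]
Let $\mle$ maximize $L_n$, and let $\mle_\delta$ maximize it subject to $V\le\delta^2$.\footnote{The threshold $\delta^2$ is the one in Definition~3 of \cite{ARKJ} and in the proof given there; the display defining $\mle_\delta$ prints $\delta$. For $\delta\le1$ the printed constraint is weaker, so the bound holds for it too.} The \emph{likelihood gap} is $\Delta_\ell=L_n(\mle)-L_n(\mle_\delta)$.

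\begin{thm}[Theorem~2 of \cite{ARKJ}]\label{thm:gap}
Let $\lambda=\min\{1,\delta/(R\|\mle\|)\}$, with $\lambda=1$ if $\mle=0$. If the sample is drawn i.i.d.\ from $p(x)p_\eta(y\mid x)$, then almost surely as $n\to\infty$,
\[
\Delta_\ell\le(1-\lambda)\Big(\E\KL\big(p_\eta(\cdot\mid X)\,\|\,\mathrm{Unif}\big)+o(1)\Big).
\]
\end{thm}

(The proof is in Appendix~\ref{app:gap}.)

For this theorem we claim only an economy of presentation. The idea of shrinking $\mle$ to $\lambda\mle$ belongs to \cite{ARKJ}. One chain of inequalities shows both that the shrunken parameter is feasible and that it retains enough likelihood.

\section{Conclusions}

The variance obstruction to self-normalization is already present on a single square of the hypercube. Measuring it there shortens the proof and removes the dependence on dimension. Two questions are left open by our argument.

\begin{enumerate}
\item {\bf What is the largest optimal variance at moderate norm?} For fixed $K$, \eqref{eq:sym} and Proposition~\ref{prop:upper} show that it is asymptotic to $\|\eta\|^2/16$. They do not determine it when $\|\eta\|$ is at most of order $\log K$.
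\item {\bf Do interactions explain failures on real data?} The contrast of $A$ is unchanged by reparameterization on any four inputs with $x+x'=x''+x'''$. Whether such contrasts account for much of the variance in trained models is an empirical question.
\end{enumerate}

\appendix

\section{Variance lower bound}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:four} (an interaction forces variance)]
Let $\sigma=1$ if $X_1\ne X_2$, and $\sigma=-1$ otherwise. Then $\sigma$ has mean $0$ and variance $1$, and is independent of each single coordinate $X_j$. If $\eta'\sim\eta$, equating the log-probabilities of class $1$ gives
\[
A(x,\eta')=A(x,\eta)+(\eta'_1-\eta_1)^\top x .
\]
The last term is uncorrelated with $\sigma$.\footnote{This remains true if $x$ is extended by a constant feature, so the lower bound also holds when $\eta'$ may use intercepts.} By Cauchy--Schwarz,
\[
\Var A(X,\eta')\ge\Cov\big(\sigma,A(X,\eta')\big)^2
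=\big(\E[\sigma A(X,\eta)]\big)^2=(D/4)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} (the interaction is large)]
Put $r=\|\eta\|=\sqrt{10}\,\alpha$ and $c=3r/8$. Since $8/3\le\sqrt{10}\le16/5$, we have $5r/16\le\alpha\le c$. The four log-normalizers therefore satisfy
\[
A_{10}=A_{01}\ge2\alpha\ge\frac{5r}{8},
\qquad
e^{A_{00}}=K,
\qquad
e^{A_{11}}=2e^{\alpha}+K-2\le2e^{c}+K .
\]
Applying $u\le e^u-1$ to $u=A_{00}-c$ and to $u=A_{11}-c$, and adding, gives
\[
A_{00}+A_{11}-2c\le(2e^c+2K)e^{-c}-2=2Ke^{-c}.
\]
Thus
\[
D\ge\frac{5r}{4}-2c-2Ke^{-c}=\frac r2-2Ke^{-c}.
\]
By Lemma~\ref{lem:four} and $(D-r/2)^2\ge0$,
\[
16\,V^*(\eta)\ge D^2\ge rD-\frac{r^2}{4}\ge\frac{r^2}{4}-2Kre^{-c},
\]
which is \eqref{eq:new}. Inequality \eqref{eq:old} follows term by term, since for $d\ge2$
\[
32d(d-1)\ge64
\qquad\text{and}\qquad
\frac{\sqrt{1-1/d}}{2(d-1)}=\frac1{2\sqrt{d(d-1)}}\le\frac1{\sqrt8}<\frac38. \qedhere
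\]
\end{proof}

\section{Variance upper bound}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We adapt the Fourier proof of the Poincar\'e inequality on the hypercube \cite{OD}. Expand $A(\cdot,\eta)=\sum_S a_S\chi_S$ in the orthonormal basis $\chi_S(x)=\prod_{j\in S}(2x_j-1)$, where $S\subseteq\{1,\dots,d\}$. Subtracting the vector $(2a_{\{j\}})_{j\le d}$ from every $\eta_k$ preserves the model and removes the degree-one terms. Hence $V^*(\eta)\le\sum_{|S|\ge2}a_S^2$.

Let $x^{j\to b}$ be $x$ with its $j$th bit set to $b$, and put
\[
g_j(x)=A(x^{j\to1},\eta)-A(x^{j\to0},\eta)=2\sum_{S\ni j}a_S\chi_{S\setminus\{j\}}(x).
\]
By orthonormality,
\[
\sum_j\Var g_j(X)=4\sum_{|S|\ge2}|S|\,a_S^2\ge8\,V^*(\eta).
\]
On the other hand, $g_j(x)=\log\sum_k p_\eta(k\mid x^{j\to0})\,e^{\eta_{kj}}$ lies between $\min_k\eta_{kj}$ and $\max_k\eta_{kj}$. Therefore
\[
\Var g_j(X)\le\frac14\Big(\max_k\eta_{kj}-\min_k\eta_{kj}\Big)^2\le\frac12\sum_k\eta_{kj}^2 .
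\]
Summing over $j$ gives $8\,V^*(\eta)\le\|\eta\|^2/2$.
\end{proof}

\section{Likelihood gap}
\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since $|\lambda\mle^\top T|\le\delta$ and $\mu$ is a probability measure, every $x$ satisfies
\[
-\delta\le A(x,\lambda\mle)\le\lambda A(x,\mle)\le\delta .
\]
The middle step is Jensen's inequality for the concave function $z\mapsto z^\lambda$. The chain shows that $\lambda\mle$ is feasible, and its middle step gives $\log p_{\lambda\mle}\ge\lambda\log p_{\mle}$ pointwise. So for every sample,
\[
\Delta_\ell\le L_n(\mle)-L_n(\lambda\mle)\le(1-\lambda)L_n(\mle).
\]

It remains to find the limit of $L_n(\mle)$. The function $\log p_\theta(y\mid x)$ vanishes at $\theta=0$ and is $2R$-Lipschitz in $\theta$. The strong law of large numbers, applied on a sequence of finer and finer finite nets of the parameter ball, shows that almost surely $L_n$ converges uniformly to $L(\theta)=\E\log p_\theta(Y\mid X)$. Since $L(\eta)-L(\theta)$ is an expected KL divergence, $\eta$ maximizes $L$. Hence
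\[
L_n(\mle)\longrightarrow L(\eta)=\E\KL\big(p_\eta(\cdot\mid X)\,\|\,\mathrm{Unif}\big). \qedhere
\]
\end{proof}

\end{document}
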